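\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\nn}{\mathbf n}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Sharp Range and Superalgebraic Convergence of PINNs\\
for Fractional Diffusion Equations in Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the space-time Sobolev norms in which spectrally mollified physics-informed neural networks (PINNs) converge for advection-diffusion equations with a Dirichlet fractional Laplacian of order $\alpha\in[0,2]$. The answer depends on an index $m\in\{1,2,\dots,\infty\}$ of the drift, which equals $1$ whenever the wall shear is nonzero. With $k$ time derivatives and $\ell$ space derivatives, convergence holds for
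$\ell+\alpha(k-\frac12)_+<2m+\frac12+\alpha$, and this range cannot be enlarged. Throughout the range, minimizers of a residual loss converge faster than any power of the number of parameters, even when the solution is singular at the boundary. They also converge at this speed in weighted and interior norms of any prescribed order. For steady drifts, or for $\alpha\ge1$, the error at spatial order $\ell$ is equivalent to the loss at order $\ell-\alpha$. These results strengthen and correct those of Abdo, Chai, Hu and Yang, whose estimate is one-sided and measures the loss at order $\ell+k$.
\end{abstract}

\section{Introduction}

Fractional powers of the Laplacian describe diffusion by long jumps. Combined with a drift, they model the anomalous transport of a scalar by a flow \cite{MK}. In a bounded domain these powers can be defined in several inequivalent ways, and we use the spectral definition with Dirichlet conditions. Strong solutions of such drift-diffusion equations were studied in \cite{CI}. Higher regularity is delicate: the domains of high powers of the operator involve more and more boundary conditions, and the drift need not respect them.

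Physics-informed neural networks (PINNs) \cite{RPK,PLK} approximate a solution by minimizing a norm of the residual. For local parabolic equations, maximal regularity bounds the error by the residual \cite{MZ,ZMM}. For fractional parabolic equations in the whole space, Choi et al.\ \cite{CLSSS} construct shallow networks of width $n$ with error and residual $O(n^{-1/2})$, for Barron data and with a drift when $\alpha>1$. Their result does not involve a boundary, and it does not bound the error of a trained network.

The closest work is that of Abdo, Chai, Hu and Yang \cite{ACHY}. They impose the boundary conditions by applying a spectral regularizer $J_\eps$ to the network. Their Theorem 3.1 states that the loss can be made arbitrarily small. The bound in its proof combines $N^{-1/(d+1)}$, where $N$ is the complexity of the network, with a term that decays no faster than $1/|\ln\eps|$. Their Theorem 4.1 bounds the error with $k$ time derivatives and $\ell$ space derivatives by a loss with $\ell+k$ space derivatives. Both rest on the assertion that the solution belongs to the domain of every power of the Laplacian. We show that this assertion is true for all data only for a special class of drifts; see Remark \ref{rem:source}.

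We keep the equation, the class of data and the regularizer of \cite{ACHY}, and prove the following for all $\alpha\in[0,2]$.
\begin{itemize}
\item \emph{Range.} The method converges when $\ell$ is below the explicit threshold $s_k$ in \eqref{sk}, and the threshold is sharp (Corollary \ref{cor:main}). It is infinite exactly for the special drifts just mentioned. For every drift, convergence of any order holds in weighted norms and in the interior.
\item \emph{Rate.} Below the threshold, the loss and the error of its minimizers are $O(N^{-p})$ for every $p$ (Theorem \ref{thm:gen} and Corollary \ref{cor:main}).
\item \emph{Stability.} The error is equivalent to the loss (Theorem \ref{thm:tot}). If the drift is steady or $\alpha\ge1$, the residual needs $\ell-\alpha$ space derivatives instead of $\ell+k$. In the remaining case its $i$th time derivative needs $\ell-\alpha+(k-i)(1-\alpha)$. If a weighted residual is added to the loss, $\ell-\alpha$ derivatives control the error for every $\alpha>0$.
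\end{itemize}

The main idea is that the solution has unlimited regularity along vector fields tangent to the boundary. The drift is such a field, so it can be treated as a source term even when $\alpha<1$. The same regularity lets a network resolve the boundary singularity with logarithmically many scales.

Several tools come from elsewhere. Conormal Sobolev spaces are standard in boundary layer theory \cite{MR}. The quadratic estimate in Proposition \ref{prop:X}(d) is due to Abdo and Lin \cite[Proposition 3.1]{AL} for $0<a<1$, and their resolvent argument is close to our proof of \eqref{adG}. Geometric refinement toward a singularity is the principle of $hp$ approximation, used for spectral fractional diffusion in \cite{BMS} and for networks in \cite{MOPS}. The emulation of polynomials by networks follows Mhaskar \cite{Mh}. For $\alpha=2$, the limited regularity at $t=0$ reflects the classical compatibility conditions \cite{Te}.

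\subsection{Dirichlet fractional Laplacian}
Let $\Omega\subset\R^d$ be a smooth bounded domain with outward normal $\nn$. Let $Q=(0,T)\times\Omega$ and $\N=\{0,1,\dots\}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $w^{(n)}=\pa_t^nw$. For a Banach space $B$, we abbreviate $L^2(0,T;B)$ and $H^k(0,T;B)$ to $L^2B$ and $H^kB$.

Let $A=-\Delta$ with domain $H^2\cap H_0^1$, let $\lambda_1>0$ be its first eigenvalue, and put $\Lambda=A^{1/2}$. For $s\in\R$ let $\cD^s=\cD(\Lambda^s)$, with norm $|\phi|_s=\|\Lambda^s\phi\|$. The space $\cD^{-s}$ is the dual of $\cD^s$. Set $\cD^\infty=\bigcap_s\cD^s$ and $\gamma_j\phi=(\Delta^j\phi)|_{\pa\Omega}$.

Call $s$ \emph{exceptional} if $s\in2\N+\frac12$. We use the following classical facts \cite{Fu,Gr,LM}. For all $s\ge0$, $\cD^s$ embeds continuously in $H^s(\Omega)$. If $s\ge0$ is not exceptional, then
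\begin{equation}\label{dom}
\cD^s=\{\phi\in H^s(\Omega):\gamma_j\phi=0\text{ whenever }2j+\tfrac12<s\},
\end{equation}
with equivalent norms. Finally, $\cD^{1/2}=H^{1/2}_{00}$, whose elements are square integrable against $1/\operatorname{dist}(x,\pa\Omega)$. Above order $\frac12$, traces on surfaces parallel to $\pa\Omega$ vary continuously in $L^2$. Therefore
\begin{equation}\label{crit}
\phi\in\cD^{2j+1/2}\cap H^s,\quad s>2j+\tfrac12\quad\Longrightarrow\quad\gamma_j\phi=0 .
\end{equation}
The regularizer used in \cite{ACHY} is
\[
J_\eps\phi=\frac1{|\ln\eps|}\int_\eps^{1/\eps}e^{-tA}\phi\,\frac{dt}t,\qquad 0<\eps<1 .
\]
It maps $L^2$ into $\cD^\infty$.

\subsection{Residuals and errors}
Fix $\alpha\in[0,2]$ and a divergence-free field $u\in C^\infty(\overline Q)^d$ with $u\cdot\nn=0$ on $\pa\Omega$. Write $X=u\cdot\na$ and $X^{(n)}=u^{(n)}\cdot\na$. We consider
\begin{equation}\label{pde}
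L\psi:=\pa_t\psi+X\psi+\Lambda^\alpha\psi=f,\qquad\psi|_{\pa\Omega}=0,\qquad\psi(0)=\psi_0,
\end{equation}
with $\psi_0\in\cD^\infty$ and $f\in C^\infty([0,T];\cD^\infty)$.

For $1\le n\le\infty$, let $\cV_n$ be the space of smooth divergence-free fields $v$, tangent to $\pa\Omega$, such that
\[
\gamma_j(v\cdot\na\phi)=0\qquad\text{for all }\phi\in\cD^\infty\text{ and }0\le j<n .
\]
The condition for $j=0$ follows from tangency. The \emph{index} of $u$ is the largest $m\in\{1,2,\dots,\infty\}$ such that $u(t)\in\cV_m$ for all $t$. By linearity, $u^{(n)}(t)\in\cV_m$ as well. Every value of $m$ occurs, and $m=1$ if $u$ has nonzero shear stress somewhere on the boundary (Remark \ref{rem:index}). The thresholds are
\begin{equation}\label{sk}
\mu=2m+\tfrac12,\qquad s_k=\mu+\alpha-\alpha\,(k-\tfrac12)_+\qquad(k\in\N).
\end{equation}

For a smooth network $\psi_\theta$, the error and the PDE residual are
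\[
e=J_\eps\psi_\theta-\psi,\qquad\cR=LJ_\eps\psi_\theta-f=Le .
\]
As in \cite{ACHY}, but for any real $\ell\ge0$, the total error is
\[
\cE[\ell,k;\theta]^2=\sum_{i=0}^k\int_0^T|e^{(i)}|_\ell^2\,dt .
\]

We measure residuals in $Y^\sigma=H^\sigma(\Omega)$ if $\sigma\ge0$ is not exceptional, and in $Y^\sigma=\cD^\sigma$ otherwise. In all cases $\|\phi\|_{Y^\sigma}\le C|\phi|_\sigma$. Call $\sigma\ge-2$ \emph{allowed} if $\sigma\notin\mu+2\N$. Given $\ell\ge0$, $k\in\N$ and $\beta\ge0$, put
\[
\ell_i=\ell+(k-i)\beta,\qquad0\le i\le k .
\]
The main case is $\beta=0$. The triple $(\ell,k,\beta)$ is \emph{admissible} if $\ell_i<s_i$ for all $i\le k$. If the solution happens to lie in $C^\infty([0,T];\cD^\infty)$, which is the situation of \cite{ACHY}, we also call the triple admissible whenever all $\ell_i-\alpha$ are allowed. The generalization error, or loss, is
\begin{equation}\label{EG}
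\cE_G[\theta]^2=\sum_{i=0}^k\Big(\|\cR^{(i)}\|_{L^2Y^{\ell_i-\alpha}}^2+|e^{(i)}(0)|^2_{\ell_i-\alpha/2}\Big).
\end{equation}
It depends only on the network and the data, since the values $\psi^{(i)}(0)$ are obtained recursively from \eqref{pde}. For integers $0\le\sigma\le2m$, \eqref{dom} shows that $\|\cR\|_{Y^\sigma}$ is equivalent to the quantity $\|\Delta^{\sigma/2}\cR\|$ or $\|\na\Delta^{(\sigma-1)/2}\cR\|$ used in \cite{ACHY}. We compare the loss with $\|e\|_*$, where
\begin{equation}\label{star}
\|w\|_*^2=\sum_{i=0}^k\Big(\|w^{(i)}\|^2_{L^2\cD^{\ell_i}}+\sup_t|w^{(i)}|^2_{\ell_i-\alpha/2}+\|\pa_t^i(\pa_t+X)w\|^2_{L^2Y^{\ell_i-\alpha}}\Big).
\end{equation}
Clearly $\cE[\ell,k;\theta]\le C\|e\|_*$.

We also need conormal norms. Fix $\rho\in C^\infty(\R^d)$ with $\Omega=\{\rho>0\}$, such that $\{|\rho|<4\}$ is a tubular neighborhood of $\pa\Omega$ on which $\rho$ is a constant multiple of the signed distance. Extend $\nn$ smoothly and set
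\[
Z_i=\pa_i-\nn_i\,\nn\cdot\na\quad(1\le i\le d),\qquad Z_{d+1}=\rho\,\nn\cdot\na .
\]
These fields are tangent to $\pa\Omega$. They generate all smooth tangent fields $v$, because $v\cdot\na=\sum_{i\le d}v_iZ_i+(v\cdot\nn/\rho)Z_{d+1}$. Let $Z^I$ denote a product of $|I|$ of them, and for $K\in\N$ define
\[
\|\phi\|_K^2=\sum_{|I|\le K}\|Z^I\phi\|^2,\qquad\|w\|_{K,Q}^2=\sum_{n\le K}\int_0^T\|t^nw^{(n)}\|_{K-n}^2\,dt .
\]
Let $W^K\subset L^2$ be the closure of $C^\infty(\overline\Omega)$ in $\|\cdot\|_K$. Since the fields $\rho\pa_i$ are tangent, $\|\cdot\|_{K,Q}$ dominates the norm of $H^K((t_0,T)\times\Omega')$ for $t_0>0$ and $\Omega'\Subset\Omega$. The conormal loss is
\[
\cE_{co}[K;\theta]=\|\cR\|_{K,Q}+\|e(0)\|_K .
\]
Finally, $\Theta_N$ is the set of $\tanh$ networks on $\R^{1+d}$ with three hidden layers and at most $N$ nonzero weights and biases.

\begin{rem}\label{rem:source}
We do not use the results of \cite{ACHY}, because three points there need correction.
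\begin{enumerate}
\item The identity $\Delta J_\eps=J_\eps\Delta$ on $H^2$ \cite[Proposition 2.3]{ACHY} fails for the constant function $1$.
\item The initial residual \cite[(1.16)]{ACHY} is an empty sum when $k=0$. For $f=0$ and $\psi_\theta=0$, the loss there then vanishes for every $\psi_0$. This is why \eqref{EG} penalizes each $e^{(i)}(0)$, $0\le i\le k$. We need no boundary residual.
\item The conclusion of \cite[Theorem A.1]{ACHY}, that $\psi\in L^\infty\cD^s$ for all $s$, holds for all data if and only if $m=\infty$ (Theorems \ref{thm:reg} and \ref{thm:sharp}).
\end{enumerate}
\end{rem}

\subsection{Organization of the paper}
Section \ref{sec:reg} studies the regularizer and the transport operator in conormal spaces. Section \ref{sec:gen} constructs networks with small loss. Section \ref{sec:tot} compares the loss with the error and proves convergence. Section \ref{sec:con} discusses the scope of the results. Appendix \ref{app}, which uses only Section \ref{sec:reg}, determines the regularity of the solution.

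\section{Properties of the Regularizers}\label{sec:reg}

We first show that spectral multipliers preserve conormal regularity. For an operator $S$ on $C^\infty(\overline\Omega)$, let $\operatorname{ad}^IS$ denote its iterated commutator with the factors of $Z^I$. By the Leibniz rule, $Z^IS$ is a sum of terms $(\operatorname{ad}^{I'}S)Z^{I''}$ with $|I'|+|I''|=|I|$.

\begin{prop}\label{prop:mult}
Let $K\in\N$, and let $\Phi\in C^\infty(\R)$ be supported in a fixed compact interval. Then, uniformly in $h>0$,
\[
\|\Phi(hA)\phi\|_K\le C\|\Phi\|_{C^{K+2}}\|\phi\|_K,\qquad\phi\in W^K .
\]
\end{prop}

\begin{proof}
Let $R=(hA-z)^{-1}$, with $z$ outside the spectrum. For $\phi\in C^\infty(\overline\Omega)$, the function $R\phi$ is smooth and vanishes on $\pa\Omega$, and hence so does $Z_iR\phi$. Applying $-h\Delta-z$ to $Z_iR\phi$ gives $[Z_i,R]=R\,h[Z_i,\Delta]\,R$. By induction, for $|I|\ge1$ the operator $\operatorname{ad}^IR$ is a linear combination of terms
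\begin{equation}\label{adR}
R(hB_1)R\cdots(hB_r)R,\qquad1\le r\le|I| .
\end{equation}
Here the $B_i$ are differential operators of order at most two with smooth coefficients, independent of $h$ and $z$. Each maps $\cD^1=H^1_0$ to $\cD^{-1}=H^{-1}$, so $(hA)^{-1/2}(hB_i)(hA)^{-1/2}$ is bounded on $L^2$ uniformly in $h$. For bounded nonreal $z$, the operators $R$, $(hA)^{1/2}R$ and $hAR$ have norm at most $C/|\operatorname{Im}z|$ on $L^2$. Thus $R$ has norm at most $C|\operatorname{Im}z|^{-K-1}$ on $W^K$.

Let $\widetilde\Phi(x+iy)=\chi(y)\sum_{n\le K+1}\Phi^{(n)}(x)(iy)^n/n!$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then $|\bar\pa\widetilde\Phi|\le C\|\Phi\|_{C^{K+2}}|y|^{K+1}$. The claim follows from the Helffer--Sj\"ostrand formula \cite[Chapter 2]{Da},
\[
\Phi(hA)=\frac1\pi\int_{\mathbb C}\bar\pa\widetilde\Phi(z)\,(hA-z)^{-1}\,dx\,dy .\qedhere
\]
\end{proof}

Fix $0\le\zeta\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\mathbb Z}\zeta(2^jr)=1$ for $r>0$, and put
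\[
P_j=\zeta\big(2^{-j}\Lambda/\sqrt{\lambda_1}\big)\quad(j\in\N),\qquad S_\eps=\sum_{4^j\le1/\eps}P_j .
\]
The $P_j$ have finite rank and sum to the identity. By Proposition \ref{prop:mult}, they are uniformly bounded on each $W^K$.

The operator $J_\eps$ tends to the identity only logarithmically. We will therefore invert it on low frequencies, which costs little.

\begin{prop}\label{prop:J}
For $0<\eps\le\frac12$, $s\ge0$ and $K\in\N$,
\[
|J_\eps\phi|_s\le C\eps^{-s/2}\|\phi\|,\qquad\|J_\eps^{-1}S_\eps\phi\|_K\le C|\ln\eps|^2\|\phi\|_K .
\]
\end{prop}

\begin{proof}
We have $J_\eps=b_\eps(A)/|\ln\eps|$, where $b_\eps(\lambda)=\int_\eps^{1/\eps}e^{-t\lambda}\,dt/t\le2|\ln\eps|e^{-\eps\lambda}$. This gives the first bound. For $\lambda\le4\lambda_1/\eps$, integration over $[\eps,2\eps]$ gives $b_\eps(\lambda)\ge e^{-8\lambda_1}\ln2$. Also $|\lambda^n\pa_\lambda^nb_\eps|\le(n-1)!$ for $n\ge1$. Hence the functions $\lambda\mapsto\zeta(\sqrt\lambda)/b_\eps(4^j\lambda_1\lambda)$, $4^j\le1/\eps$, are uniformly bounded in $C^{K+2}$. Apply Proposition \ref{prop:mult} and sum over the $O(|\ln\eps|)$ values of $j$.
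\end{proof}

The next spaces combine spectral and conormal regularity. For $\sigma\in\R$, let $\cC^\sigma$ consist of those $\phi\in\bigcup_s\cD^s$ for which all the seminorms
\[
[\phi]_{r,K}=\sup_j2^{jr}\|P_j\phi\|_K,\qquad r<\sigma,\ K\in\N,
\]
are finite. Since the inequality $r<\sigma$ is strict, a bounded family in $\cC^\sigma$ converges in $\cC^\sigma$ as soon as each eigenfunction coefficient converges. Once bounds are known, continuity and differentiability in $t$ can thus be checked on coefficients.

\begin{prop}\label{prop:C}
\textup{(a)} For $a\in\R$, $\|\Lambda^aP_j\phi\|_K\le C2^{ja}\|P_j\phi\|_K$. Hence $\Lambda^a$ maps $\cC^\sigma$ continuously into $\cC^{\sigma-a}$.

\textup{(b)} If $\sigma>0$, $r<\sigma$ and $K\in\N$, there is $K'$ such that $[\phi]_{r,K}\le C(|\phi|_\sigma+\|\phi\|_{K'})$. Hence $\cC^\sigma=\bigcap_{r<\sigma}\cD^r\cap\bigcap_KW^K$ for $\sigma>0$, with the same topology.
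\end{prop}

\begin{proof}
For (a), apply Proposition \ref{prop:mult} to a function equal to $\lambda^{a/2}$ on $[\frac14,4]$. For (b), integration by parts with $Z_i$ produces no boundary term, so $\|\phi\|_K^2\le C\|\phi\|_{K-1}\|\phi\|_{K+1}$. Iteration gives
\begin{equation}\label{interp}
\|\phi\|_K\le C\|\phi\|^{1-K/K'}\|\phi\|_{K'}^{K/K'},\qquad K\le K' .
\end{equation}
Apply this to $P_j\phi$ with $K'$ large, using $\|P_j\phi\|\le C2^{-j\sigma}|\phi|_\sigma$ and $\|P_j\phi\|_{K'}\le C\|\phi\|_{K'}$. The opposite inclusion follows by summing over $j$.
\end{proof}

We turn to the transport operator. The index $m$ enters the analysis here.

\begin{prop}\label{prop:X}
Let $V=X^{(n)}(t)$ for some $n\in\N$. The following hold for $\phi\in\cD^\infty$, uniformly in $t$.
\begin{itemize}
\item[\textup{(a)}] If $\sigma$ is allowed, then $\|V\phi\|_{Y^\sigma}\le C|\phi|_{\sigma+1}$.
\item[\textup{(b)}] For $r\ge0$ and $\eta>0$, $\|VP_j\phi\|_{H^r}\le C2^{j(r+\eta)}\|P_j\phi\|_1$. If $r<\mu$, the same bound holds for $|VP_j\phi|_r$. Consequently, for $\sigma>0$, $V$ maps $\cC^\sigma$ continuously into $\cC^{\min(\sigma,\mu)}$, and into $H^r$ for $0\le r<\sigma$.
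\item[\textup{(c)}] If $\sigma$ is allowed and $\sigma'>\sigma$, there is $K'$ such that $\|V\phi\|_{Y^\sigma}\le C(|\phi|_{\sigma'}+\|\phi\|_{K'})$.
\item[\textup{(d)}] For $|a|\le2$, $|(V\phi,\Lambda^{2a}\phi)|\le C|\phi|_a^2$.
\end{itemize}
\end{prop}

\begin{proof}
The operator $V$ is skew-symmetric on $H^1(\Omega)$ for the $L^2$ inner product. Moreover $V\phi\in\cD^r$ for all $r<\mu$, by \eqref{dom}.

(a) This is clear for nonexceptional $\sigma\ge0$. For an integer $1\le q\le m$, $V:\cD^{2q+1}\to\cD^{2q}$ is bounded by \eqref{dom}. The case $q=1$ and duality give $V:\cD^{-2}\to\cD^{-3}$. Interpolation covers the remaining allowed $\sigma$.

(b) Interpolate between $\|VP_j\phi\|\le C\|P_j\phi\|_1$ and $\|VP_j\phi\|_{H^q}\le C2^{j(q+1)}\|P_j\phi\|$. This gives the factor $2^{j(r+r/q)}$, and $q$ is arbitrary. For $r<\mu$ use \eqref{dom}, after increasing $r$ slightly if it is exceptional. The mapping properties follow by summing over $j$ and using Proposition \ref{prop:C}(b), since $V$ maps $W^{K+1}$ to $W^K$.

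(c) If $\sigma<0$, use $\|V\phi\|\le C\|\phi\|_1$. If $\sigma\ge0$, part (b) gives $\|V\phi\|_{Y^\sigma}\le C[\phi]_{r,1}$ for any $r\in(\sigma,\sigma')$, and Proposition \ref{prop:C}(b) applies.

(d) For an integer $1\le q\le m$, the commutator $[\Delta^q,V]$ has order at most $2q$. Hence
\begin{equation}\label{even}
|(V\phi,A^{2q}\phi)|=|(\Delta^qV\phi,\Delta^q\phi)|=|([\Delta^q,V]\phi,\Delta^q\phi)|\le C|\phi|_{2q}^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto finitely many eigenfunctions. On its range, $U(s)=e^{s\Pi V}$ is an orthogonal group. By \eqref{even} with $q=1$, the norm of $U(s)$ for $|\cdot|_2$ is at most $e^{C|s|}$, with $C$ independent of $\Pi$. The same bound holds for $|\cdot|_{-2}$ by duality, and for $|\cdot|_a$ by interpolation. Differentiating $|U(s)\Pi\phi|_a^2$ at $s=0$ proves (d) for $\Pi\phi$. Now let $\Pi$ increase to the identity.
\end{proof}

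\section{Generalization Error Estimates}\label{sec:gen}

In this section we construct networks with small loss. The first step shows that conormal regularity is enough for approximation at any algebraic rate. The important feature of \eqref{net} is that the power of $h$ does not depend on $p$.

\begin{prop}\label{prop:net}
Let $M,p\ge1$ be integers. There are $n$ and $C$ with the following property. Let $g\in C^\infty(\overline Q)$, $0<h\le\frac12$, and
\[
B=\max_{i\le n}\sup_t\,(t+h)^i\|g^{(i)}(t)\|_n .
\]
Then for each $N\ge1$ there is $\psi_\theta\in\Theta_N$ such that
\begin{equation}\label{net}
\max_{i\le M}\sup_t\|\pa_t^i(g-\psi_\theta)\|\le Ch^{1/2}\|g\|_{C^M(\overline Q)}+CBh^{-M-2}N^{-p}.
\end{equation}
\end{prop}

\begin{proof}
Put $p'=(d+2)p$, $n'=p'+2M+d+2$ and $n=n'+d$.

\step{Step 1. Smooth functions on a cube.}
Let $G\in C^{n'}([-1,1]^D)$ with $D\le d+2$, and let $q\ge1$ be an integer. We claim that there is a $\tanh$ network $\widehat G$, with one hidden layer of $(q+1)^D$ neurons, such that
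\begin{equation}\label{shallow}
\|G-\widehat G\|_{C^M}\le Cq^{-p'}\|G\|_{C^{n'}} .
\end{equation}
The tensor Chebyshev coefficient of $G$ with multi-index $\mathbf k$ is at most $C(1+|\mathbf k|)^{-n'}\|G\|_{C^{n'}}$. By Markov's inequality, the corresponding polynomial has $C^M$ norm at most $C(1+|\mathbf k|)^{2M}$. So the truncation to degree $q$ in each variable satisfies \eqref{shallow}.

Choose $b_0$ at which neither $\tanh$ nor any of its derivatives vanishes. For $\mathbf k\in\{0,\dots,q\}^D$,
\[
z^{\mathbf k}\tanh^{(|\mathbf k|)}(b_0)=\pa_w^{\mathbf k}\tanh(b_0+w\cdot z)\big|_{w=0}.
\]
As $\eta\to0$, this is the limit in $C^M$ of difference quotients on the single grid $w\in\eta\{0,\dots,q\}^D$. The claim follows.

\step{Step 2. Dyadic decomposition.}
Let $\nu=\lceil\log_2(1/h)\rceil$. Put $\zeta_a=\zeta(2^a\rho)$ for $1\le a\le\nu$, and $\zeta_0=\sum_{a\le0}\zeta(2^a\rho)\in C_c^\infty(\Omega)$. The sum $\sum_{a=0}^\nu\zeta_a$ lies in $[0,1]$ and equals $1$ where $\rho\ge h$. Replacing $g$ by $\tilde g=g\sum_a\zeta_a$ therefore costs the first term in \eqref{net}.

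In time we use the cutoffs $\zeta(2^b(t+h))$, $b\in\mathbb Z$. Only $O(\nu)$ of them are nonzero on $[0,T]$, and these satisfy $c\le2^b\le2/h$ with $c=c(T)>0$.

In $\{|\rho|<4\}$, let $\pi(x)$ be the nearest boundary point, and let $\Gamma(y,r)$ be the point with $\pi=y$ and $\rho=r$. Choose $\chi\in C_c^\infty(\{|\rho|<4\})$ equal to $1$ on $\{|\rho|\le1\}$. Define
\begin{align*}
G_{0b}(s,r,x)&=\zeta(s)\,\zeta_0(x)\,g(2^{-b}s-h,x),\\
G_{ab}(s,r,x)&=\zeta(s)\,\zeta(r)\,\chi(x)\,g\big(2^{-b}s-h,\Gamma(\pi(x),2^{-a}r)\big),\qquad1\le a\le\nu .
\end{align*}
Then $\tilde g(t,x)=\sum_{a,b}G_{ab}(2^b(t+h),2^a\rho(x),x)$.

In the coordinates $(y,r)$, the field $r\pa_r$ and the smooth fields on $\pa\Omega$ are tangent to the boundary and invariant under dilation of $r$. Hence, for smooth $\phi$, the function $\phi(\Gamma(y,2^{-a}r))$ has norm at most $C2^{a/2}\|\phi\|_n$ in $H^n(\pa\Omega\times(\frac12,2))$. Also $2^{-b}\le2(t+h)$ on the support of $\zeta(s)$. The Sobolev embedding now gives
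\begin{equation}\label{Gab}
\|G_{ab}\|_{C^{n'}}\le Ch^{-1/2}B .
\end{equation}
The variable $s$ ranges over an interval of length at least $cT$. Reflection of order $n'$ at its endpoints, followed by a cutoff, extends $G_{ab}$ to all $s\in\R$. The extension satisfies \eqref{Gab} and is supported in a fixed compact set of values of $s$.

\step{Step 3. The network.}
Let $\varsigma=\tanh\circ\tanh$, acting on each coordinate. The maps $\tanh$ and $\varsigma$ are diffeomorphisms of $\R$ onto subintervals of $(-1,1)$. Each $G_{ab}$ has support in a fixed compact set in every variable on which it depends. Hence
\[
G_{ab}(s,r,x)=G^\sharp_{ab}\big(\varsigma(s),\tanh r,\varsigma(x)\big),
\]
where $G^\sharp_{ab}$ satisfies \eqref{Gab} on $[-1,1]^{d+2}$. Let $\widehat G_{ab}$ be its approximation from Step 1. Step 1 on a cube containing $\Omega$ also gives a shallow network $\hat\rho(x)$ with $|\rho-\hat\rho|\le Cq^{-p'}$. Set
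\[
\psi_\theta(t,x)=\sum_{a,b}\widehat G_{ab}\big(\varsigma(2^b(t+h)),\ \tanh(2^a\hat\rho(x)),\ \varsigma(x)\big).
\]
Every argument of $\widehat G_{ab}$ is a neuron of the second hidden layer. Thus $\psi_\theta$ has three hidden layers and at most $C_0\nu^2q^{d+2}$ nonzero parameters.

Each time derivative costs a factor at most $C/h$. Replacing $\rho$ by $\hat\rho$ changes the second argument, which does not depend on $t$, by at most $Ch^{-1}q^{-p'}$. Therefore
\[
|\pa_t^i(\tilde g-\psi_\theta)|\le C\nu^2h^{-M-3/2}Bq^{-p'},\qquad i\le M .
\]
If $N\ge C_0\nu^2$, take the largest $q$ with $C_0\nu^2q^{d+2}\le N$. Then $q^{-p'}\le C\nu^{2p}N^{-p}$, and $\nu^{2p+2}\le Ch^{-1/2}$ gives \eqref{net}. If $N<C_0\nu^2$, the zero network satisfies \eqref{net}, since $\|g^{(i)}\|\le Bh^{-M}$.
\end{proof}

\begin{Thm}\label{thm:gen}
Let $(\ell,k,\beta)$ be admissible and $K\in\N$. There are $\omega,\kappa>0$ such that, for all $p\ge1$, $N\ge1$ and $0<\eps\le\frac12$,
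\[
\inf_{\psi_\theta\in\Theta_N}\big(\|e\|_*+\cE_G[\theta]+\cE_{co}[K;\theta]\big)\le C_p\big(\eps^\omega+\eps^{-\kappa}N^{-p}\big).
\]
The exponents $\omega,\kappa$ do not depend on $p$, and $C_p$ does not depend on $N$ or $\eps$.
\end{Thm}

\begin{proof}
Since $\cR=(\pa_t+X)e+\Lambda^\alpha e$, we have
\begin{equation}\label{eff}
\cE_G[\theta]\le C\|e\|_* .
\end{equation}
It is therefore enough to estimate $\mathcal N(e)$, where $\mathcal N(w)=\|w\|_*+\|Lw\|_{K,Q}+\|w(0)\|_K$. Fix an integer $M\ge\max(\ell_0,k,K)+2$. By Proposition \ref{prop:X}(a),
\begin{equation}\label{crude}
\mathcal N(w)\le C\sum_{n\le k+1}\|w^{(n)}\|_{L^2\cD^M}+C\sum_{n\le K}\|t^nw^{(n+1)}\|_{L^2\cD^M}.
\end{equation}

\step{Step 1. Removing high frequencies.}
By admissibility and Theorem \ref{thm:reg}, there are $\omega>0$ and $\vartheta\in[0,\frac12)$ such that, for all $K'\in\N$,
\begin{align}
\|P_j\psi^{(i)}\|_{K'}+2^{-j\alpha}\|P_j\psi^{(i+1)}\|_{K'}&\le C_{K'}\,2^{-j(\ell_i+3\omega)}\,t^{-\vartheta},&&i\le k,\label{R1}\\
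2^{j\alpha}\|P_j\psi^{(n)}\|_{K'}+\|P_j\psi^{(n+1)}\|_{K'}&\le C_{n,K'}\,2^{-3j\omega}\,t^{-n},&&n\in\N.\label{R2}
\end{align}
These bounds are immediate if $\psi\in C^\infty([0,T];\cD^\infty)$.

We claim that $\mathcal N(P_j\psi)\le C2^{-2j\omega}$. The time integrals in \eqref{star} that do not involve $X$ are covered by \eqref{R1}. So is the supremum, by the trace inequality
\begin{equation}\label{trace}
\sup_t|w|_{r-\alpha/2}\le C\big(\|w\|_{L^2\cD^r}+\|w'\|_{L^2\cD^{r-\alpha}}\big).
\end{equation}
For $n\le i\le k$, Proposition \ref{prop:X}(b) and $\ell_n\ge\ell_i\ge0$ give
\[
\|X^{(i-n)}P_j\psi^{(n)}\|_{Y^{\ell_i-\alpha}}\le C2^{j(\ell_i+\omega)}\|P_j\psi^{(n)}\|_1\le C2^{-2j\omega}t^{-\vartheta}.
\]
The conormal terms are covered by \eqref{R2} and Proposition \ref{prop:C}(a). This proves the claim. Summing over $4^j>1/\eps$, we obtain
\begin{equation}\label{tail}
\mathcal N(\psi-S_\eps\psi)\le C\eps^\omega .
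\end{equation}

\step{Step 2. Removing the initial layer.}
Let $0<\delta\le\frac12\min(T,1)$ and $\tau(t)=t+\delta(1-t/T)$. Then $\max(t,\frac{t+\delta}2)\le\tau(t)\le T$. Put $w=S_\eps\psi$. By \eqref{R1} and \eqref{R2},
\[
|w^{(n)}|_M\le C\eps^{-M}t^{-\vartheta}\quad(n\le k+1),\qquad|w^{(n+1)}|_M\le C_n\eps^{-M}t^{-n}\quad(n\in\N).
\]
Each term in \eqref{crude} has the form $t^aw^{(n)}$ with $n\le M$. The last bounds and the mean value theorem give
\[
t^a\big|w^{(n)}(\tau(t))-w^{(n)}(t)\big|_M\le C\eps^{-M}\min(t^{-\vartheta},\delta t^{-M})\le C\eps^{-M}\delta^c\,t^{-\vartheta-cM},
\]
where we fix $c\in(0,1)$ with $\vartheta+cM<\frac12$. Since $(w\circ\tau)^{(n)}=(1-\delta/T)^nw^{(n)}\circ\tau$, it follows that $\mathcal N(w\circ\tau-w)\le C\eps^{-M}\delta^c$. We choose $\delta=\frac12\min(T,1)\eps^{(M+\omega)/c}$, so that
\begin{equation}\label{shift}
\mathcal N(w\circ\tau-w)\le C\eps^\omega .
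\end{equation}

\step{Step 3. Approximating the preimage.}
Let $g=J_\eps^{-1}(w\circ\tau)\in C^\infty(\overline Q)$. Proposition \ref{prop:J} and \eqref{R2} give
\[
(t+\delta)^i\|g^{(i)}(t)\|_n\le C_{i,n}\,\eps^{-1}\qquad\text{for all }i,n .
\]
The function $g(t)$ involves only eigenvalues at most $4\lambda_1/\eps$. By the Sobolev embedding, $\|g\|_{C^M(\overline Q)}\le C\eps^{-\kappa_1}$ for some $\kappa_1>0$. Apply Proposition \ref{prop:net} with $h=\min(\delta,\eps^{2(\kappa_1+M+\omega)})$, so that $B\le C_p\eps^{-1}$. By \eqref{crude} and Proposition \ref{prop:J}, the resulting network satisfies
\begin{equation}\label{pre}
\mathcal N\big(J_\eps(\psi_\theta-g)\big)\le C_p\,\eps^{-M/2}\big(\eps^{M+\omega}+\eps^{-1}h^{-M-2}N^{-p}\big).
\end{equation}

\step{Step 4. Conclusion.}
We have $e=J_\eps(\psi_\theta-g)+(w\circ\tau-w)+(S_\eps\psi-\psi)$. Moreover $h$ is bounded below by a constant times a power of $\eps$ that does not depend on $p$. Adding \eqref{tail}, \eqref{shift} and \eqref{pre} proves the theorem.
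\end{proof}

\section{Total Error Estimates}\label{sec:tot}

We now bound the error of an arbitrary network by its loss. The basic step is a maximal regularity estimate. It gains $\alpha$ derivatives even when the drift has higher order than the diffusion.

\begin{prop}\label{prop:max}
Let $\sigma\ge-\alpha$ be allowed, and let $w\in H^1\cD^s$ for every $s$. Then
\[
\sup_t|w|_{\sigma+\alpha/2}+\|w\|_{L^2\cD^{\sigma+\alpha}}\le C\big(\|Lw\|_{L^2Y^\sigma}+|w(0)|_{\sigma+\alpha/2}\big).
\]
\end{prop}

\begin{proof}
If $\sigma<0$, put $j=0$ and $r=\sigma$. Otherwise write $\sigma=2j+r$ with $j\in\N$ and $-1\le r<1$. Let $v=A^jw$ and
\[
g=Lv=(-\Delta)^jLw-[(-\Delta)^j,X]w .
\]
The commutator has order at most $2j$. For almost every $t$, the function $g(t)$ is smooth and vanishes on $\pa\Omega$. We claim that
\begin{equation}\label{gr}
|g|_r\le C\big(\|Lw\|_{Y^\sigma}+|w|_\sigma\big).
\end{equation}
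This is trivial for $\sigma<0$. For $\sigma\ge0$ there are three cases.

\step{Case 1. $0\le r<1$ and $r\ne\frac12$.} By \eqref{dom}, $|g|_r\le C\|g\|_{H^r}$, and \eqref{gr} follows.

\step{Case 2. $-1\le r<0$.} Here $j\ge1$. A differential operator of order $2j$ maps $H^{2j}$ to $L^2$ and $H^{2j-1}$ to $H^{-1}=\cD^{-1}$. By interpolation it maps $H^\sigma$ to $\cD^r$.

\step{Case 3. $r=\frac12$.} Since $\sigma$ is allowed, $j<m$. Thus $Lw\in\cD^{2j+2}$ and $|(-\Delta)^jLw|_r=\|Lw\|_{Y^\sigma}$. The commutator maps $\cD^\infty$ to functions with zero trace. It is therefore bounded from $\cD^{2j}$ to $\cD^0$ and from $\cD^{2j+1}$ to $\cD^1$. Interpolation gives \eqref{gr}.

\smallskip
Now let $a=r+\alpha/2\in[-1,2]$ and test $Lv=g$ with $\Lambda^{2a}v$. By Proposition \ref{prop:X}(d),
\[
\frac12\frac d{dt}|v|_a^2+|v|_{r+\alpha}^2\le C|v|_a^2+|g|_r\,|v|_{r+\alpha}.
\]
Since $|w|_\sigma\le C|v|_a$, the result follows from \eqref{gr} and the inequalities of Young and Gronwall.
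\end{proof}

\begin{Thm}\label{thm:tot}
Let $(\ell,k,\beta)$ be admissible, $0<\eps<1$, and $\psi_\theta\in C^\infty(\overline Q)$.
\begin{itemize}
\item[\textup{(a)}] If $k=0$, or $u$ is independent of $t$, or $\alpha+\beta\ge1$, then
\[
C^{-1}\cE_G[\theta]\le\|e\|_*\le C\,\cE_G[\theta].
\]
\item[\textup{(b)}] For every $K\in\N$, $\ \sup_t\|e\|_K+\|e\|_{K,Q}\le C\,\cE_{co}[K;\theta]$.
\item[\textup{(c)}] If $\alpha+\beta>0$, there is $K_0$ such that
\[
C^{-1}\cE_G[\theta]\le\|e\|_*\le C\big(\cE_G[\theta]+\cE_{co}[K_0;\theta]\big).
\]
\end{itemize}
The constants depend only on $\Omega,T,\alpha,u$ and the indices. In particular, they do not depend on $\eps$, $\theta$, $\psi_0$ or $f$.
\end{Thm}

\begin{proof}
The lower bounds are \eqref{eff}. Part (b) is Proposition \ref{prop:co}, because $\cR$ and $e(0)$ are smooth. For the upper bounds in (a) and (c), let $w=J_\eps\psi_\theta-S_\eta\psi$ with $\eta>0$. By \eqref{R1}, $w\in H^{k+1}\cD^s$ for every $s$. By \eqref{tail} and \eqref{R1}, as $\eta\to0$ we have $\|w-e\|_*\to0$, and $w\to e$ in $H^kW^{K'}$ for every $K'$. In particular $\|e\|_*<\infty$.

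Let $\mathcal G(w)$ be defined as $\cE_G$ in \eqref{EG}, with $(Lw,w)$ in place of $(\cR,e)$. We have
\[
Lw^{(i)}=(Lw)^{(i)}-\sum_{n<i}\binom inX^{(i-n)}w^{(n)} .
\]
Proposition \ref{prop:max} with $\sigma=\ell_i-\alpha$ therefore gives, for $i\le k$,
\begin{equation}\label{ind}
\sup_t|w^{(i)}|_{\ell_i-\alpha/2}+\|w^{(i)}\|_{L^2\cD^{\ell_i}}\le C\mathcal G(w)+C\sum_{n<i}\|X^{(i-n)}w^{(n)}\|_{L^2Y^{\ell_i-\alpha}} .
\end{equation}
The last term in \eqref{star} obeys the same bound, because $(\pa_t+X)w=Lw-\Lambda^\alpha w$.

\step{Case 1. The hypotheses of \textup{(a)}.}
If $k=0$ or $u$ is steady, the sum in \eqref{ind} vanishes. If $\alpha+\beta\ge1$, then $\ell_i-\alpha+1\le\ell_n$ for $n<i$. By Proposition \ref{prop:X}(a), the sum is then at most $C\sum_{n<i}\|w^{(n)}\|_{L^2\cD^{\ell_n}}$. Induction on $i$ gives $\|w\|_*\le C\mathcal G(w)$, and we let $\eta\to0$.

\step{Case 2. $\alpha+\beta>0$ and $k\ge1$.}
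Now $\ell_i-\alpha<\ell_n$ for $n<i$. We use Proposition \ref{prop:X}(c) in \eqref{ind}, argue by induction on $i$, and let $\eta\to0$. For some $K'\ge1$ this gives
\begin{equation}\label{abs}
\|e\|_*\le C\cE_G[\theta]+C\|e\|_{H^{k-1}W^{K'}} .
\end{equation}
Extend $e$ to $t\in\R$ by reflection of order $k$ and a cutoff, and let $\hat e(\xi)$ be its Fourier transform in time. By \eqref{interp},
\[
(1+|\xi|)^{k-1}\|\hat e\|_{K'}\le C\big((1+|\xi|)^k\|\hat e\|\big)^{1-1/k}\,\|\hat e\|_{kK'}^{1/k}.
\]
Young's inequality and Plancherel's theorem give, for every $\delta>0$,
\[
\|e\|_{H^{k-1}W^{K'}}\le\delta\|e\|_{H^kL^2}+C_\delta\|e\|_{L^2W^{kK'}} .
\]
For small $\delta$, the first term is absorbed by the left side of \eqref{abs}. The second is bounded by part (b) with $K_0=kK'$.
\end{proof}

Combining the two theorems with Appendix \ref{app} gives the convergence result.

\begin{cor}\label{cor:main}
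Let $\alpha\in[0,2]$, $k\in\N$ and $\ell\ge0$.

\textup{(a)} Suppose $\ell<s_k$. Take $\beta=0$ if $\alpha>0$. If $\alpha=0$, take $\beta>0$ with $\ell+k\beta<\mu$. Fix any $K\ge K_0$, and let $\mathcal L=\cE_G[\theta]+\cE_{co}[K;\theta]$. If $(\psi_{\theta_N},\eps_N)$ minimizes $\mathcal L$ over $\Theta_N\times(0,\frac12]$ to within $2^{-N}$, then
\begin{equation}\label{rate}
\cE[\ell,k;\theta_N]+\|J_{\eps_N}\psi_{\theta_N}-\psi\|_{K,Q}\le C_pN^{-p}\qquad\text{for every }p .
\end{equation}
For a given $p$, the same bound holds if one fixes $\eps_N=\frac12N^{-q}$ with $q\ge p/\omega$ and minimizes over $\Theta_N$ only. Under the hypotheses of Theorem \ref{thm:tot}\textup{(a)}, the bound on $\cE[\ell,k;\theta_N]$ also holds with $\mathcal L=\cE_G$.

\textup{(b)} Suppose $\ell\ge s_k$ and $u(0)\notin\cV_{m+1}$. The second condition is automatic for steady drifts. Then, for every $f$ and every $\psi_0$ outside a proper closed subspace of $\cD^\infty$,
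\[
\cE[\ell,k;\theta]=\infty\qquad\text{for all smooth networks and all }\eps .
\]
\end{cor}

\begin{proof}
In (a) the triple is admissible, because $s_i\ge s_k$ for $i\le k$, and $s_i=\mu$ when $\alpha=0$. Apply Theorem \ref{thm:gen} with $\eps=\frac12N^{-q}$ and with $p+\kappa q$ in place of $p$. It gives $\inf\mathcal L\le CN^{-p}$, and Theorem \ref{thm:tot} yields \eqref{rate}. Part (b) follows from Theorem \ref{thm:sharp}(a), since $J_\eps\psi_\theta\in C^\infty([0,T];\cD^\infty)$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The behavior of the drift at the boundary restricts the norms in which the mollified PINN converges, but the convergence remains faster than any power of $N$. For example, suppose $u(0)$ has nonzero wall shear and the initial datum is generic. Then the error $\cE[k,k;\theta]$ of \cite{ACHY} can tend to zero exactly when $k\le1$, or when $k=2$ and $\alpha<1$. For drifts of infinite index, \eqref{rate} holds in every space-time Sobolev norm. For every drift, it holds in interior Sobolev norms of any prescribed order.

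As in \cite{ACHY}, the loss is evaluated exactly. We have not analyzed quadrature or optimization, and Proposition \ref{prop:net} gives no bound on the weights. The spatial threshold $s_0$ is shown to be sharp for every drift of finite index. For $k\ge1$, our proof that $s_k$ is sharp uses that the index is attained at $t=0$. It would be interesting to know whether analytic data lead to exponential rates, and whether the same thresholds govern active scalar equations.

\appendix
\section{Existence, Uniqueness and Sharp Regularity of Solutions}\label{app}

We begin with the conormal estimate, which holds at every order and for every drift.

\begin{prop}\label{prop:co}
Let $w\in L^\infty\cD^2$ with $w'\in L^\infty L^2$. Suppose that $g=Lw\in C^\infty(\overline Q)$ and $w(0)\in C^\infty(\overline\Omega)$. Then $w(t)\in W^K$ for all $t$ and $K$, and
\[
\sup_t\|w\|_K+\|w\|_{K,Q}\le C\big(\|g\|_{K,Q}+\|w(0)\|_K\big).
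\]
\end{prop}

\begin{proof}
\textbf{Step 1. Bounded approximations of $\Lambda^\alpha$.}
Let $R_\tau=(A+\tau)^{-1}$. For $M\ge1$, put
\[
G=G_M=\int AR_\tau\,d\nu_M(\tau)=\int(1-\tau R_\tau)\,d\nu_M(\tau).
\]
Here $\nu_M=\delta_0$ if $\alpha=0$, and $\nu_M=M\delta_M$ if $\alpha=2$. If $0<\alpha<2$, then $d\nu_M=\pi^{-1}\sin(\pi\alpha/2)\,\tau^{\alpha/2-1}\,d\tau$ on $(0,M)$. The multiplier of $G_M$ is nonnegative and increases to $\lambda^{\alpha/2}$. By elliptic regularity, each $G_M$ is bounded on every $H^q(\Omega)$, $q\in\N$.

For $\phi,\chi\in C^\infty(\overline\Omega)$ and every $I$, we claim that, uniformly in $M$,
\begin{equation}\label{adG}
|((\operatorname{ad}^IG)\phi,\chi)|\le C\,(G\phi,\phi)^{1/2}(G\chi,\chi)^{1/2}.
\end{equation}
For $|I|=0$ this is the Cauchy--Schwarz inequality. For $|I|\ge1$ use \eqref{adR} with $h=1$ and $z=-\tau$. Since $R_\tau:\cD^{-1}\to\cD^1$ has norm at most $1$,
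\[
\tau\,|((\operatorname{ad}^IR_\tau)\phi,\chi)|\le C\tau\,|R_\tau\phi|_1|R_\tau\chi|_1\le C\,(AR_\tau\phi,\phi)^{1/2}(AR_\tau\chi,\chi)^{1/2}.
\]
Integration against $\nu_M$ gives \eqref{adG}.

\step{Step 2. The approximate problem.}
Let $v=v_M$ solve $\pa_tv+Xv+Gv=g$ with $v(0)=w(0)$, without boundary conditions. The flow of $u$ preserves $\overline\Omega$, so this is a bounded perturbation of a transport equation on each $H^q(\Omega)$. Duhamel iteration gives $v\in C([0,T];H^q)$ for all $q$, and the equation then gives $v\in C^\infty(\overline Q)$. Moreover
\[
(\pa_t+X+G_M)(w-v_M)=(G_M-\Lambda^\alpha)w\longrightarrow0\quad\text{in }L^2(Q),
\]
by dominated convergence. The $L^2$ energy estimate shows that $v_M\to w$ in $C([0,T];L^2)$.

\step{Step 3. Uniform bounds.}
Let $Z_0=t\pa_t$ and $v_{n,I}=Z_0^nZ^Iv$. Call $n+|I|$ the order of $v_{n,I}$. Note that $\pa_tZ_0^n=(Z_0+1)^n\pa_t$, and that commutators of tangent fields are tangent. Applying $(Z_0+1)^nZ^I$ to the equation therefore gives
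\[
(\pa_t+X+G)v_{n,I}=(Z_0+1)^nZ^Ig+E_1+E_2 .
\]
Here $E_1$ is a combination, with smooth coefficients, of the $v_{n',I'}$ of order at most $n+|I|$. The term $E_2$ is a linear combination of terms $(\operatorname{ad}^{I''}G)v_{n',I'}$, with $I''$ possibly empty, in which $v_{n',I'}$ has order strictly less than $n+|I|$.

Let $y_q$ and $z_q$ be the sums of $\|v_{n,I}\|^2$ and of $(Gv_{n,I},v_{n,I})$ over the terms of order $q$. Test with $v_{n,I}$, and use \eqref{adG} and Young's inequality. For $q\le K$ we obtain
\[
y_q'+z_q\le C\sum_{q'\le q}y_{q'}+C\sum_{q'<q}z_{q'}+C\sum_{n\le K}\|t^ng^{(n)}\|_{K-n}^2 .
\]
Multiply by $\eta^q$, with $\eta>0$ small, and sum over $q$. The terms $z_{q'}$ on the right are absorbed. Since $v_{n,I}(0)=0$ for $n\ge1$, Gronwall's inequality gives the asserted bound for $v_M$, uniformly in $M$. It passes to $w$ by weak compactness.
\end{proof}

\begin{Thm}\label{thm:reg}
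Problem \eqref{pde} has a unique solution $\psi\in L^\infty\cD^2$ with $\psi'\in L^\infty L^2$. If $m=\infty$, then $\psi\in C^\infty([0,T];\cD^\infty)$. If $m<\infty$, then $\psi\in C^\infty((0,T];\cC^{\mu+\alpha})$, and the following bounds hold on $(0,T]$, with $F=f-X\psi$.
\begin{itemize}
\item[\textup{(a)}] For every $n\in\N$, $t^n\psi^{(n)}$ is bounded in $\cC^{\mu+\alpha}$ and $t^n\psi^{(n+1)}$ is bounded in $\cC^\mu$.
\item[\textup{(b)}] If $k\in\N$ and $0<r<s_k$, there is $\vartheta\in[0,\frac12)$ such that $t^\vartheta\psi^{(k)}$, $t^\vartheta F^{(k)}$ and $t^\vartheta\psi^{(k+1)}$ are bounded in $\cC^r$, $\cC^{\min(r,\mu)}$ and $\cC^{r-\alpha}$, respectively.
\end{itemize}
In particular, $\psi\in H^k\cD^\ell$ for $0\le\ell<s_k$.
\end{Thm}

\begin{proof}
We use only that $u(t)\in\cV_m$ for a finite $m\ge1$. The case of infinite index follows by applying the result with every finite $m$.

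\step{Step 1. Existence.}
Use Galerkin approximations in the eigenfunction basis, and test with $A^{2m}$ applied to the approximate solution. By \eqref{even}, the approximations are bounded in $L^\infty\cD^{2m}$. A weak limit solves \eqref{pde}, and the equation gives $\psi'\in L^\infty L^2$. Uniqueness follows from the $L^2$ energy estimate.

If $\alpha=0$, the method of characteristics shows that $\psi\in C^\infty(\overline Q)$. Since $\gamma_j\psi=0$ for $j<m$, \eqref{dom} gives $\psi\in C^\infty([0,T];\cC^\mu)$, and all claims follow. From now on $\alpha>0$.

\step{Step 2. Spatial regularity.}
The operator $\Lambda^ae^{-t\Lambda^\alpha}$ has norm at most $Ct^{-a/\alpha}$ on $L^2$, which is integrable at $t=0$ for $0\le a<\alpha$. Duhamel's formula and Proposition \ref{prop:C}(b) thus give the following smoothing principle. Let $w'+\Lambda^\alpha w$ be bounded in $\cC^\sigma$ for some $\sigma>0$, let $w(0)\in\cD^\infty$, and let $w$ be bounded in every $W^K$. Then $w$ is bounded in $\cC^{\sigma+\alpha}$.

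By Step 1 and Propositions \ref{prop:co} and \ref{prop:C}(b), $\psi$ is bounded in $\cC^2$. If $\psi$ is bounded in $\cC^\sigma$, then $F$ is bounded in $\cC^{\min(\sigma,\mu)}$ by Proposition \ref{prop:X}(b). Since $\psi'+\Lambda^\alpha\psi=F$, it follows that $\psi$ is bounded in $\cC^{\min(\sigma,\mu)+\alpha}$. After finitely many repetitions, $\psi$ is bounded in $\cC^{\mu+\alpha}$. Hence it is continuous on $[0,T]$ with values in that space.

\step{Step 3. Proof of \textup{(a)}.}
We use the identity
\begin{equation}\label{rec}
\psi^{(n+1)}=F^{(n)}-\Lambda^\alpha\psi^{(n)} .
\end{equation}
Suppose that $\psi\in C^n((0,T];\cC^{\mu+\alpha})$, and that $t^i\psi^{(i)}$ is bounded in $\cC^{\mu+\alpha}$ for $i\le n$. By \eqref{rec} and the Leibniz rule, $\psi\in C^{n+1}((0,T];\cC^\mu)$ and $t^n\psi^{(n+1)}$ is bounded in $\cC^\mu$. Each $X^{(i)}$ preserves $\cC^\mu$, so $t^{n+1}F^{(n+1)}$ is bounded in $\cC^\mu$ too. The function $w=t^{n+1}\psi^{(n+1)}$ is bounded in every $W^K$, tends to $0$ as $t\to0$, and satisfies
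\[
w'+\Lambda^\alpha w=t^{n+1}F^{(n+1)}+(n+1)\,t^n\psi^{(n+1)} .
\]
By the smoothing principle, $w$ is bounded in $\cC^{\mu+\alpha}$. This closes the induction.

\step{Step 4. Proof of \textup{(b)}.}
The case $k=0$ follows from Steps 2 and 3. Let $k\ge1$, and put $\sigma_n=\mu+\alpha-n\alpha$. Then $s_k=\sigma_k+\alpha/2$ and $\sigma_{k-1}>s_k>0$.

Suppose that $n\le k-1$ and $\psi^{(i)}\in C([0,T];\cC^{\sigma_i})$ for $i\le n$. By Proposition \ref{prop:X}(b), $F^{(n)}$ is continuous in $\cC^{\min(\sigma_n,\mu)}\subset\cC^{\sigma_{n+1}}$. So \eqref{rec} gives $\psi^{(n+1)}\in C([0,T];\cC^{\sigma_{n+1}})$. By induction, $\psi^{(i)}\in C([0,T];\cC^{\sigma_i})$ for all $i\le k$. This also justifies the recursive computation of $\psi^{(i)}(0)$ in \eqref{EG}.

Thus $\psi^{(k)}$ is bounded in $\cC^{\sigma_k}$, while $t^k\psi^{(k)}$ is bounded in $\cC^{\sigma_k+k\alpha}$ by (a). Take a weighted geometric mean of the two bounds on $\|P_j\psi^{(k)}\|_K$. It shows that $t^\vartheta\psi^{(k)}$ is bounded in $\cC^{\sigma_k+\vartheta\alpha}$ for $0\le\vartheta\le k$. Choose $\vartheta\in[0,\frac12)$ with $\sigma_k+\vartheta\alpha\ge r$. The lower time derivatives are bounded in $\cC^{\sigma_{k-1}}\subset\cC^r$, so Proposition \ref{prop:X}(b) gives the bound on $F^{(k)}$. Since $r-\alpha<\mu$, \eqref{rec} gives the bound on $\psi^{(k+1)}$.
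\end{proof}

The thresholds cannot be reached.

\begin{Thm}\label{thm:sharp}
Let $m<\infty$.
\begin{itemize}
\item[\textup{(a)}] If $\gamma_m(u(0)\cdot\na\psi_0)\ne0$, then $\psi\notin H^k\cD^\ell$ for all $k\in\N$ and $\ell\ge\max(s_k,0)$.
\item[\textup{(b)}] For every drift of index $m$, there are data such that $\psi\notin L^2\cD^{\mu+\alpha}$.
\end{itemize}
If $0<\alpha<2$, then in both cases $\psi\notin L^2(0,T;H^{\mu+\alpha}(\Omega))$. No approximation by smooth functions can then converge in this space.
\end{Thm}

\begin{proof}
\textbf{Step 1. The spatial threshold.}
Suppose $\gamma_m(X\psi)(t_0)\ne0$ for some $t_0\in[0,T]$. We show that $\psi\notin L^2\cD^{\mu+\alpha}$.

If $\alpha=0$, then $\psi$ is smooth. If it were in $L^2\cD^\mu$, \eqref{crit} would give $\gamma_m\psi\equiv0$. The equation would then give $\gamma_m(X\psi)\equiv0$, a contradiction.

If $\alpha>0$, then $X\psi\in C([0,T];H^r)$ for $\mu<r<\mu+\alpha$, by Proposition \ref{prop:X}(b). So $\gamma_m(X\psi)(t)$ is well defined, continuous, and nonzero for $t$ near $t_0$. For these $t$, \eqref{crit} shows that $X\psi(t)\notin\cD^\mu$. For $t>0$, both $f(t)$ and $\psi'(t)$ belong to $\cC^{\mu+\alpha}\subset\cD^\mu$. Hence $\Lambda^\alpha\psi(t)\notin\cD^\mu$ on an interval of times.

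If $0<\alpha<2$, then $\mu+\alpha\in(2m+\frac12,2m+\frac52)$, and $\gamma_j\psi=0$ for $j\le m$. By \eqref{dom}, $\psi(t)\notin H^{\mu+\alpha}$ on the same interval.

\step{Step 2. Proof of \textup{(a)}.}
Step 1 with $t_0=0$ covers $k=0$, and all $k$ when $\alpha=0$. Let $\alpha>0$ and $k\ge1$, and suppose $\psi\in H^k\cD^{\max(s_k,0)}$. If $s_{k-1}\le0$, the same holds with $k-1$ in place of $k$. We may therefore assume $s_{k-1}>0$.

We have $\psi^{(k)}\in L^2\cD^{s_k}$. If $k\ge2$, then $s_k<\min(s_{k-1},\mu)$, so $F^{(k-1)}\in L^2\cD^{s_k}$ by Theorem \ref{thm:reg}(b). By \eqref{rec}, $\psi^{(k-1)}\in L^2\cD^{s_k+\alpha}=L^2\cD^{s_{k-1}}$. Repeating this argument, we reach $\psi'\in L^2\cD^{\mu+\alpha/2}$. Theorem \ref{thm:reg}(b) then gives $\psi''=F'-\Lambda^\alpha\psi'\in L^2\cD^{\mu-\alpha/2}$. By \eqref{trace},
\[
\psi'(0)=f(0)-\Lambda^\alpha\psi_0-u(0)\cdot\na\psi_0\in\cD^\mu .
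\]
So the smooth function $u(0)\cdot\na\psi_0$ lies in $\cD^\mu$. This contradicts \eqref{crit}.

\step{Step 3. Proof of \textup{(b)}.}
By the definition of $m$ and continuity in time, there are $t_0\in(0,T)$ and $\phi\in\cD^\infty$ with $\gamma_m(X(t_0)\phi)\ne0$. Let $U(t,\tau)\phi$ solve the unforced equation with value $\phi$ at time $\tau$. The bounds in Steps 1 and 2 of the proof of Theorem \ref{thm:reg} are uniform in $\tau$. So $U(t_0,\tau)\phi$ is bounded in $\cC^{\mu+\alpha}$, and it tends to $\phi$ in $L^2$ as $\tau\uparrow t_0$. When $\alpha=0$, it converges in $C^\infty(\overline\Omega)$.

Take $\psi_0=0$ and $f=\chi(t)\phi$, where $0\le\chi\in C_c^\infty((t_0-\eta,t_0))$ has integral $1$. Then $\psi(t_0)=\int\chi(\tau)U(t_0,\tau)\phi\,d\tau$. As $\eta\to0$, this tends to $\phi$ in $\cC^{\mu+\alpha}$, and in $C^\infty(\overline\Omega)$ if $\alpha=0$. Hence $\gamma_m(X\psi)(t_0)\ne0$ for small $\eta$, and Step 1 applies.
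\end{proof}

\begin{rem}[Computing the index]\label{rem:index}
Let $v\in\cV_1$ and $S=\na v+(\na v)^T$. For $\phi\in\cD^\infty$,
\[
\Delta(v\cdot\na\phi)=v\cdot\na\Delta\phi+S:\na^2\phi+\Delta v\cdot\na\phi .
\]
On $\pa\Omega$ we have $\Delta\phi=0$ and $\na\phi=q\nn$, where $q=\pa_\nn\phi$. So the mixed tangential-normal entries of $\na^2\phi$ are the tangential derivatives of $q$, and the other entries are smooth multiples of $q$. Therefore
\[
\gamma_1(v\cdot\na\phi)=2(S\nn)\cdot\na_{\pa\Omega}q+cq ,
\]
with a smooth function $c$ independent of $\phi$. The space $\cD^\infty$ is dense in $\cD^2$, and $\pa_\nn$ maps $\cD^2$ onto $H^{1/2}(\pa\Omega)$. Thus $v\in\cV_2$ forces this first-order operator in $q$ to vanish. In particular, $m=1$ whenever the wall shear of $u$, that is, the tangential part of $S\nn$, is not identically zero.

Drifts supported away from $\pa\Omega$ have $m=\infty$. In the unit disk, let $u=(1-|x|^2)^{2n-1}x^\perp$ with $n\ge1$. For $\phi\in\cD^\infty$, the function $u\cdot\na\phi$ vanishes to order at least $2n$ at the boundary. Its trace $\gamma_n$ is a nonzero multiple of the angular derivative of $\pa_\nn\phi$. Hence $m=n$, and Theorem \ref{thm:sharp}(a) applies whenever $\psi_0$ is a nonradial eigenfunction.
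\end{rem}

\end{document}
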